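# Bayesian Active Learning without Nuisance Bias: A Bernstein–von Mises Prior Exists Whenever an Efficient Estimator Does

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian learner removes nuisance parameters by integrating them against a prior, and a poor prior biases inference about the target. When the nuisance is infinite-dimensional, this bias can dominate the sampling error at every sample size. We show that it can be removed by the choice of prior alone. In smooth models with arbitrarily complex nuisance parameters, a prior satisfying the efficient Bernstein–von Mises theorem exists if and only if an efficient estimator exists, with errors on both sides required to vanish at polylogarithmic rates. The prior is proper and depends on neither the data nor the sample size. It works at every parameter value, and under every acquisition policy that gives each of finitely many actions a positive share of the budget. No rate of learning the nuisance is assumed. In the missing-data problem of Robins and Ritov, an uncorrected posterior is efficient and has asymptotically exact coverage whenever the two nuisance smoothness indices satisfy $\alpha+\beta>d/2$, the threshold for frequentist methods.

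## 1 INTRODUCTION

Bayesian active learning is used to compare scientific models, estimate treatment effects and transfer knowledge between tasks. In these applications the learner cares about a *target*, while the data also depend on *nuisance* parameters. Sloman et al. (2024) showed that a mistaken nuisance prior can move the posterior away from the true target, by an unbounded amount. They called this *negative interference*. They concluded that the learner faces a dilemma, because budget spent on the target is not spent on correcting its beliefs about the nuisance.

This raises the question of whether the interference is an unavoidable cost of Bayesian inference. Frequentist methods can sometimes estimate a target efficiently even though the nuisance can be learned only very slowly. Natural priors fail in such problems (Robins and Ritov, 1997; Ritov et al., 2014), and the strongest remedies use the data to alter the prior or the posterior.

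We show that, asymptotically, the cost is avoidable. Specifically, (i) whenever the target can be estimated efficiently, a single prior makes its posterior asymptotically normal with the efficient center and variance, at every parameter value (Theorem 4.3); (ii) this prior serves all acquisition policies that keep exploring, and reduces the learner's dilemma to the choice of a variance-minimizing allocation (Corollaries 4.4 and 4.5); and (iii) in the standard missing-data model, it succeeds down to the frequentist smoothness threshold (Corollary 5.1).

## 2 PRELIMINARIES

**Notation.** The letters $C$ and $c$, when not defined otherwise, denote positive constants that may change from line to line. The standard normal distribution function is $\Phi$. A dot denotes a derivative with respect to the parameter.

**General formulation.** The learner repeatedly chooses an action $x\in\{1,\dots,K\}$ and observes an outcome with density $p(y\mid x,\omega)>0$ with respect to a $\sigma$-finite measure. The parameter $\omega$ lies in an open subset $\Omega$ of a Banach space with norm $\|\cdot\|$. The target is a real number $\theta(\omega)$, and every other aspect of $\omega$ is a nuisance. The true values are $\omega^\star$ and $\theta^\star$.

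The case $\omega=(\theta,\psi)$ is the fixed-$\psi$ formulation of Sloman et al. The case $K=1$ is i.i.d. sampling.

**Acquisition policies.** We generate the outcomes in advance, as $K$ independent i.i.d. sequences $y_{x,1},y_{x,2},\dots$. The $i$th use of action $x$ reveals $y_{x,i}$. For a count vector $\mathbf n=(n_1,\dots,n_K)$, let $D_{\mathbf n}$ contain the first $n_x$ outcomes of each action $x$. Its size is $n=\sum_xn_x$ and its *allocation* is $\xi=\mathbf n/n$.

A policy's action probabilities cancel from Bayes' rule. Under any adaptive policy, the posterior after $n$ steps is therefore $\Pi(\cdot\mid D_{\mathbf n})$, evaluated at the realized count vector.

Our bounds are uniform on the sets
$$\Omega_m=\{\omega:\|\omega\|\le m,\ \bar B(\omega,1/m)\subset\Omega\},\qquad \Xi_m=\{\xi:\min_x\xi_x\ge 1/(mK)\},$$
where $\bar B$ denotes a closed ball and $\xi$ ranges over probability vectors. As $m\to\infty$, these sets exhaust $\Omega$ and the strictly positive allocations. Let $\mathscr N_m(n)$ be the set of count vectors of size $n$ with allocation in $\Xi_m$.

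**The efficient benchmark.** Put $\ell_\omega(x,y)=\log p(y\mid x,\omega)$, so that $\dot\ell_\omega[g]$ is the score in direction $g$. For a function $f(x,y)$, define
$$\|f\|_\omega^2=\sum_x\mathbb E_{\omega,x}f^2,\qquad \|f\|_{\omega,\xi}^2=\sum_x\xi_x\mathbb E_{\omega,x}f^2,\qquad \mathbb G_{\mathbf n}f=\frac1{\sqrt n}\sum_x\sum_{i\le n_x}f(x,y_{x,i}).$$
The semiparametric variance bound (Bickel et al., 1993) is
$$V(\omega,\xi)=\sup_g\frac{\dot\theta_\omega[g]^2}{\|\dot\ell_\omega[g]\|_{\omega,\xi}^2},\qquad\text{with }0/0=0.$$
When it is finite, the closure of the scores contains a unique *efficient influence function* $\varphi_{\omega,\xi}$ satisfying $\langle\varphi_{\omega,\xi},\dot\ell_\omega[g]\rangle_{\omega,\xi}=\dot\theta_\omega[g]$ for all $g$. Its squared norm $\|\varphi_{\omega,\xi}\|^2_{\omega,\xi}$ equals $V(\omega,\xi)$. An estimator is *efficient* if $\sqrt n(\hat\theta-\theta^\star)$ differs by $o_P(1)$ from
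$$\Delta_{\mathbf n}=\mathbb G_{\mathbf n}\varphi_{\omega^\star,\xi}.$$

**Residual interference.** Sloman et al. measure the effect of the nuisance prior on one update. We measure what remains of it after all updates.

**Definition 2.1 (Residual interference).** The residual interference of a prior $\Pi$ is
$$\mathcal I_{\mathbf n}=\sup_{z\in\mathbb R}\left|\Pi\big(\sqrt n(\theta-\theta^\star)\le z\mid D_{\mathbf n}\big)-\Phi\left(\frac{z-\Delta_{\mathbf n}}{\sqrt{V(\omega^\star,\xi)}}\right)\right|.$$

The statement $\mathcal I_{\mathbf n}\to0$ is the efficient Bernstein–von Mises (BvM) theorem. It is much stronger than contraction at rate $n^{-1/2}$, since a bias of a fraction of a standard error already violates it.

## 3 RELATED WORK

**Asymptotics of Bayesian active learning.** Paninski (2005) proves posterior normality for information-maximizing designs, and Du et al. (2025) treat more general adaptive sampling. These results concern finite-dimensional models.

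**Semiparametric BvM theorems.** Bickel and Kleijn (2012), Castillo (2012) and Castillo and Rousseau (2015) give sufficient conditions for a specified prior; Rosa (2026) approaches the problem through Stein's method. The usual conditions require the nuisance posterior to concentrate fast enough for a bias term to vanish. We borrow from this literature the device of shifting the prior along an approximately least favorable direction. We do not use concentration of the nuisance posterior.

**The Robins–Ritov problem.** Ritov et al. (2014) is the closest earlier work. They construct tailored priors in several examples. They also show that a uniformly $\sqrt n$-consistent estimator forces $\sqrt n$-consistency of the posterior on a set of prior probability one. We obtain the exact limit law, with no exceptional set, from a general construction.

For missing data and treatment effects, Ray and van der Vaart (2020) build a propensity estimate into the prior. Breunig et al. (2025) obtain double robustness by adjusting both prior and posterior, and Yiu et al. (2025) develop general posterior corrections. On the frequentist side, higher-order estimators reach the threshold $\alpha+\beta>d/2$ (Robins et al., 2017).

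**Existence of well-behaved priors.** Müller and Norets (2016) and Duanmu et al. (2023) find priors with exact coverage by fixed-point arguments. Their priors depend on the sample size and credible level, and their parameter spaces are finite or compact. Hoffmann et al. (2015) construct sample-size-dependent priors with optimal contraction rates.

Our choice of mixture weights is a form of the classical least favorable prior argument, applied to the Brier score as in Grünwald and Dawid (2004). Ekeland's (1974) principle takes the place of compactness. We also use barycentric spanners (Awerbuch and Kleinberg, 2008) and a variant of the median-of-means device (Nemirovsky and Yudin, 1983).

## 4 ELIMINATING RESIDUAL INTERFERENCE

We address three questions. When can a prior remove the interference (Theorem 4.3)? Must it be tailored to the acquisition policy (Corollary 4.4)? What remains of the learner's dilemma (Corollary 4.5)?

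**Conditions on the model.** We make two assumptions throughout.

**Assumption 4.1 (Smoothness).** The map $\omega\mapsto\ell_\omega(x,y)$ is three times, and $\theta$ is twice, continuously Fréchet differentiable. For each $m$, the first two derivatives of $\theta$ are bounded on $\Omega_m$. The first three derivatives of $\ell$ have operator norms at most $F_m(y)$ on $\Omega_m$, where $F_m\ge1$ and, for some $\kappa=\kappa(m)>0$,
$$\sup_{x,\ \omega\in\Omega_m}\mathbb E_{\omega,x}\exp(F_m^\kappa)<\infty.$$

*Remark.* This holds for Gaussian and logistic regression whenever $\|\cdot\|$ dominates the supremum norm of the regression function.

**Assumption 4.2 (Approximable influence function).** For each $m$, $V$ is bounded away from $0$ and $\infty$ on $\Omega_m\times\Xi_m$, and for every $A>0$,
$$\epsilon_m(r):=\sup_{(\omega,\xi)\in\Omega_m\times\Xi_m}\ \inf_{\|g\|\le r}\|\dot\ell_\omega[g]-\varphi_{\omega,\xi}\|_\omega=O\big((\log r)^{-A}\big)\quad\text{as }r\to\infty.$$

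*Remark.* The influence function is always a limit of scores, and the assumption asks for a weak rate in this limit. In Hölder models, any positive smoothness of the least favorable direction gives a polynomial rate. That direction need not belong to the parameter space. Neither assumption involves compactness, entropy or identifiability of the nuisance.

**Existence of the prior.** The proof of our main result is given in Appendix A.

**Theorem 4.3 (Efficient estimators and BvM priors).** *Under Assumptions 4.1 and 4.2, the following are equivalent.*

*(a) For every $m$ and $A>0$ there are estimators $\hat\theta_{\mathbf n}=\hat\theta(D_{\mathbf n})$ such that*
$$\sup_{\omega^\star\in\Omega_m}\ \max_{\mathbf n\in\mathscr N_m(n)}\mathbb E_{\omega^\star}\min\big\{1,\ |\sqrt n(\hat\theta_{\mathbf n}-\theta^\star)-\Delta_{\mathbf n}|\big\}=O\big((\log n)^{-A}\big).$$

*(b) For every $A>0$ there is a Borel probability measure $\Pi$ on $\Omega$ such that, for every $m$,*
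$$\sup_{\omega^\star\in\Omega_m}\mathbb E_{\omega^\star}\Big[\max_{\mathbf n\in\mathscr N_m(n)}\mathcal I_{\mathbf n}\Big]=O\big((\log n)^{-A}\big).$$

Statement (a) concerns nonadaptive designs only. It holds whenever some efficient estimator has a polynomially small remainder. In (b) the maximum is inside the expectation, so the counts may be chosen after seeing the outcomes.

The proof attaches to each point of $\Omega$ a distribution, which we call its *cloud*. At every large sample size, a cloud is essentially a mixture of line segments in nearly least favorable directions. If the score along a segment agrees with an efficient estimator, the posterior on that segment is normal around the estimator. This is so however far the segment is from the true nuisance.

Under each cloud, disagreement is extremely unlikely. We weight the clouds so that the *posterior* probability of disagreement is small for data from every cloud, including those of weight zero. Each cloud has enough mass near its center for this bound to pass to the center.

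**Arbitrary acquisition policies.** From now on, assume (a) and let $\Pi$ be a prior from (b). Write $\xi_n$, $\Delta_n$ and $\mathcal I_n$ for the values realized by a policy after $n$ steps.

**Corollary 4.4 (One prior for all policies).** *Fix $\omega^\star\in\Omega$ and any policy, which may depend on $\Pi$. Suppose that $\mathbb P(\xi_n\in\Xi_m)\to1$ for some $m$.*

*(i) Then $\mathcal I_n\to0$ in probability, and $\Delta_n=O_P(1)$.*

*(ii) If $\xi_n$ also converges in probability to a deterministic $\xi^\circ$, then $\Delta_n\Rightarrow\mathcal N(0,V(\omega^\star,\xi^\circ))$. Equal-tailed credible intervals of every level then have asymptotically exact coverage.*

Part (i) covers any acquisition function mixed with a fixed probability of choosing an action uniformly at random. This includes the expected target information gain and the expected likelihood information gain of Sloman et al., under any rule for switching between them.

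**The active learner's dilemma.** The best variance available from an allocation chosen with knowledge of $\omega^\star$ is $V^\star=\inf_\xi V(\omega^\star,\xi)$, where the infimum is over strictly positive allocations. The learner can approach it by the familiar two-stage method (e.g., Hahn et al., 2011), using only its posteriors for the target.

**Corollary 4.5 (Oracle allocation).** *For every $\varepsilon>0$ there are policies, one for each budget $n$, with the following property. At every $\omega^\star$, $\mathcal I_n\to0$ and $V(\omega^\star,\xi_n)\to V_\varepsilon$ in probability, and $\Delta_n\Rightarrow\mathcal N(0,V_\varepsilon)$, for a constant $V_\varepsilon\le(1+\varepsilon)V^\star$.*

To first order, actions that inform about the nuisance deserve only the share of the budget that minimizing $V$ assigns to them. No fixed additional share is needed to protect against the nuisance prior.

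## 5 ILLUSTRATING THE RESULT

**Illustrative setting.** A learner estimates a population mean using $K$ survey protocols with unknown nonresponse patterns. Under protocol $x$ it observes $(Z,R,RY)$. The covariate $Z\in[0,1]^d$ has density $f$. Given $Z$, the response indicator $R\sim\mathrm{Bernoulli}(\pi_x(Z))$ and the answer $Y\sim\mathrm{Bernoulli}(b(Z))$ are independent. The target is $\theta=\int bf$.

We parametrize $f\propto e^{\eta_f}$, $b=\mathrm{logistic}(\eta_b)$ and $\pi_x=\mathrm{logistic}(\eta_x)$, with
$$\omega=(\eta_f,\eta_b,\eta_1,\dots,\eta_K)\in\Omega=C^\gamma\times C^\beta\times(C^\alpha)^K.$$
These are Hölder spaces on $[0,1]^d$. For $K=1$, this is the Robins–Ritov model with unknown propensity and covariate density.

**Corollary 5.1 (Missing data).** *If $\alpha,\beta,\gamma>0$ and $\alpha+\beta>d/2$, then statement (b) of Theorem 4.3 holds in this model, and so do Corollaries 4.4 and 4.5.*

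The proof is given in Appendix B.

**Comparison with known thresholds.** First-order double robustness, which underlies the corrected posterior of Breunig et al. (2025), needs the product of the two nuisance errors to be $o(n^{-1/2})$. At minimax rates this means $\alpha\beta>d^2/4$. When $\alpha=\beta$, that condition is $\alpha>d/2$. Corollary 5.1 needs only $\alpha>d/4$, and applies no correction.

The threshold cannot be lowered in general. For $K=1$, $\gamma\le\alpha$ and $\alpha+\beta<d/2$, no estimator is $\sqrt n$-consistent uniformly over Hölder balls (Robins et al., 2009).

## 6 CONCLUSION

In smooth models, integrating out the nuisance need not cost any first-order efficiency or coverage. Persistent interference that an efficient estimator avoids can also be avoided by a fixed prior, chosen before the budget and the policy.

Our result is an existence theorem. The prior depends on the target, its weights are not explicit, and the constants are far too large to be of practical use. We do not show that each single update moves toward the truth, or that greedy maximization of target information finds the best allocation. Nuisance parameters that change with the history are not covered. It remains open whether the polylogarithmic rates can be replaced by $o(1)$, and whether such priors can be computed efficiently.

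---

# Supplementary Material

Appendix A proves the results of Section 4. Appendix B proves Corollary 5.1.

## A PROOFS OF MATHEMATICAL RESULTS

### A.1 DEFINITIONS AND BASIC BOUNDS

Fix the exponent $A$ in statement (b), and put
$$L=L_n=\lceil(\log n)^{B}\rceil,\qquad B=\max\{A,\,2K+4\}.$$
Constants, and thresholds for "large $n$", depend only on the model, $A$ and $m$. A quantity is *negligible* if it is $O((\log n)^{-A'})$ for every $A'$, uniformly in the same sense.

Assumption 4.1 justifies differentiating $\int p=1$ twice. Hence, for each action, scores have mean zero and $\mathbb E\ddot\ell[g,g]=-\mathbb E\dot\ell[g]^2$.

**Dependence on the parameter.** Let
$$\Gamma_\omega(g)=\|\dot\ell_\omega[g]-\varphi_{\omega,\xi}\|^2_{\omega,\xi}=V(\omega,\xi)-J_\omega(g),\qquad J_\omega(g)=2\dot\theta_\omega[g]-\|\dot\ell_\omega[g]\|^2_{\omega,\xi}.$$
Take $\xi\in\Xi_m$, $r\ge1$ and $\|g\|\le r$, and let $\omega,\omega'$ lie in a ball contained in $\Omega_m$. By Assumption 4.1, $J_\omega(g)$ is $Cr^2$-Lipschitz in $\omega$ on this ball. Also, $V$ exceeds $\sup_{\|g\|\le r}J(g)$ by at most $\epsilon_m(r)^2$. Therefore
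$$|V(\omega,\xi)-V(\omega',\xi)|+|\Gamma_\omega(g)-\Gamma_{\omega'}(g)|\le C\big(\epsilon_m(r)^2+r^2\|\omega-\omega'\|\big).\tag{1}$$

**Dependence on the allocation.** Let $H$ be the closure of the scores in $\|\cdot\|_\omega$. Define positive operators $T_x$ on $H$ by $\langle f,T_xf'\rangle_\omega=\mathbb E_{\omega,x}ff'$, and put $T_\xi=\sum_x\xi_xT_x$. For $\xi\in\Xi_m$,
$$(mK)^{-1}\mathrm{Id}\preceq T_\xi\preceq\mathrm{Id},\qquad \varphi_{\omega,\xi}=T_\xi^{-1}\varphi^\circ,\tag{2}$$
where $\varphi^\circ$ represents $\dot\theta_\omega$ in $H$ and does not depend on $\xi$. In particular, $\varphi_{\omega,\xi}$ and $V(\omega,\xi)$ are Lipschitz on $\Xi_m$.

For $f\in H$, Doob's inequality on each outcome sequence gives
$$\mathbb E_\omega\max_{\mathbf n\text{ of size }n}|\mathbb G_{\mathbf n}f|\le2\sqrt K\,\|f\|_\omega.\tag{3}$$

**Concentration.** Call $g$ *adapted* to $(\omega,\mathbf n)$ if
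$$\|g\|\le n^{1/100}\qquad\text{and}\qquad\|\dot\ell_\omega[g]-\varphi_{\omega,\xi}\|_\omega\le L^{-50}.$$
Then $\dot\theta_\omega[g]$ and $\|\dot\ell_\omega[g]\|^2_{\omega,\xi}$ both equal $V(\omega,\xi)+O(L^{-50})$.

Let $\omega\in\Omega_m$ and $\mathbf n\in\mathscr N_m(n)$, and let $g$ be nonrandom and adapted. For large $n$, outside an event of $\mathbb P_\omega$-probability $e^{-cL^2}$,
$$\max_{x,\,i\le n_x}F_m(y_{x,i})\le n^{1/20},\qquad|\mathbb G_{\mathbf n}\dot\ell_\omega[g]|\le L/2,\qquad\Big|\frac1n\sum\ddot\ell_\omega[g,g]+\|\dot\ell_\omega[g]\|^2_{\omega,\xi}\Big|\le n^{-1/4}.\tag{4}$$
The first bound fails with probability at most $e^{-n^c}$, by Markov's inequality. Truncation at $F_m=n^{1/20}$ changes the means by at most $e^{-n^c}$ and bounds the summands by $n^{1/10}$. The second bound then follows from Bernstein's inequality, since the score has bounded variance. The third follows from Hoeffding's inequality. The same argument gives the second bound on any fixed subsample of size at least $n^{9/10}$.

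### A.2 FEW DIRECTIONS SERVE ALL ALLOCATIONS

**Lemma A.1.** *Let $r>1$ and $D=D(r)=\lceil\log^2r\rceil^K$. For each $\omega\in\Omega$ and integer $m'\ge1$, there are $\xi_1,\dots,\xi_D\in\Xi_{m'}$ and directions $g_1,\dots,g_D$ of norm at most $r$ with the following property. Every $\xi\in\Xi_{m'}$ has coefficients $\lambda\in[-1,1]^D$ such that, whenever $\omega\in\Omega_m$ and $m\ge m'$,*
$$\Big\|\varphi_{\omega,\xi}-\sum_i\lambda_i\varphi_{\omega,\xi_i}\Big\|_\omega\le CDe^{-\log^2r/(mK)},\qquad\|\varphi_{\omega,\xi_i}-\dot\ell_\omega[g_i]\|_\omega\le\epsilon_m(r)+1/r.$$

*Proof.* Put $M=\lceil\log^2r\rceil$ and $P(\xi)=\sum_{i<M}(\mathrm{Id}-T_\xi)^i\varphi^\circ$. By (2),
$$\|\varphi_{\omega,\xi}-P(\xi)\|_\omega=\|(\mathrm{Id}-T_\xi)^M\varphi_{\omega,\xi}\|_\omega\le Ce^{-M/(mK)}.$$
As $P$ is a polynomial of degree less than $M$ in $K$ variables, the span of $P(\Xi_{m'})$ has dimension at most $D$. Choose a basis $P(\xi_i)$ of this span of maximal volume. By Cramer's rule, every $P(\xi)$ has coefficients in $[-1,1]$ in this basis. This gives the first bound, after padding the list with repetitions that receive coefficient zero. For the second, take $g_i$ within $1/r$ of the best approximation of norm at most $r$. ∎

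### A.3 AN EFFICIENT ESTIMATOR THAT RARELY FAILS

**Lemma A.2.** *Assume (a). For each $m$ there are statistics $\bar\theta_{\mathbf n}$ and $\bar V_{\mathbf n}$ with the following property for large $n$. If $\omega\in\Omega_m$, $\mathbf n\in\mathscr N_m(n)$ and $g$ is nonrandom and adapted to $(\omega,\mathbf n)$, then with $\mathbb P_\omega$-probability at least $1-2e^{-L}$, the bounds (4) hold and*
$$\big|\sqrt n(\bar\theta_{\mathbf n}-\theta(\omega))-\mathbb G_{\mathbf n}\dot\ell_\omega[g]\big|\le L^{-4},\qquad|\bar V_{\mathbf n}-V(\omega,\xi)|\le L^{-4}.\tag{5}$$

*Proof.* Split the data into $N=L^{14}$ blocks, each with counts $\lfloor n_x/N\rfloor$. Fewer than $KN$ observations are left over. Each block has size $n'\sim n/N$ and allocation $\xi+O(N/n)\in\Xi_{2m}$.

On block $i$, compute the estimator $\hat\theta_i$ supplied by (a) for index $2m$ and exponent $41B$. Clip these estimates to within $(2L+2)/\sqrt{n'}$ of their median. Let $\bar\theta_{\mathbf n}$ be the mean of the clipped estimates, and let $\bar V_{\mathbf n}$ be $n'$ times their empirical variance, with divisor $N$.

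Put $Z_i=\sqrt{n'}(\hat\theta_i-\theta(\omega))$. Let $W_i$ be the sum of $\dot\ell_\omega[g]$ over block $i$, divided by $\sqrt{n'}$. By (a), adaptedness and (2),
$$\mathbb E\min\{1,|Z_i-W_i|\}\le2L^{-40}.$$
Call block $i$ an outlier if $|Z_i-W_i|>L^{-20}$. The blocks are independent, so the probability of at least $L$ outliers is at most $(2NL^{-20})^L\le e^{-L}$. Outside an event of probability $(N+1)e^{-cL^2}$, (4) holds and $|W_i|\le L$ for all $i$.

Suppose that these bounds hold and that there are fewer than $L$ outliers. The median of the $Z_i$ then lies in $[-L-1,L+1]$. Only outliers are clipped, and all clipped values $\tilde Z_i$ are $O(L)$. Thus
$$\frac1N\sum_i\tilde Z_i=\frac1N\sum_iW_i+O(L^{-12}),\qquad\frac1N\sum_i\tilde Z_i^2=\frac1N\sum_iW_i^2+O(L^{-11}).$$
Multiply the first equation by $\sqrt{n/n'}=O(L^7)$. By (4), the leftover observations and the rounding contribute $O(n^{-1/4})$. This proves the first part of (5), with error $O(L^{-5})$. It also shows that $N^{-1}\sum_i\tilde Z_i=O(L^{-6})$.

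By Hoeffding's inequality, $N^{-1}\sum_i\min\{W_i^2,L^2\}$ is within $L^{-9/2}$ of its mean, except with probability $2e^{-2L}$. We have $\mathbb EW_i^4\le C+C\|g\|^4/n'\le C$ and $\mathbb P(|W_i|>L)\le e^{-cL^2}$. By Cauchy–Schwarz, that mean is $V(\omega,\xi)+O(L^{-50})$. The second part of (5) follows. ∎

### A.4 CONSTRUCTION OF THE CLOUDS

For $j\ge1$, put
$$\delta_j=\exp(-24^j),\qquad r_j=\delta_j^{-1/100},\qquad D_j=jD(r_j).$$
Let $u=(u_1,u_2,\dots)$ have blocks $u_j\in(-1,1)^{D_j}$. All its coordinates are independent, with density $\rho(s)\propto\exp\{-1/(1-s^2)\}$.

Fix a *center* $a\in\Omega$, and let $m(a)$ be the least $m$ with $a\in\Omega_m$. Define $\sigma$ by $\sigma\sum_j\delta_jD_jr_j=1/(2m(a))$. Starting from $\omega_{-1}=\omega_0=a$, perform the following steps for $j=1,2,\dots$.

1. Round $\omega_{j-2}$ to the nearest point $\bar\omega_j$ of a fixed finite $\delta_j$-net of its range, breaking ties by a fixed order.
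2. Apply Lemma A.1 at $\bar\omega_j$, with $r=r_j$, for each $m'=1,\dots,j$. Concatenate the resulting directions into a list $g_{j,1},\dots,g_{j,D_j}$.
3. Set $\omega_j=\omega_{j-1}+\sigma\delta_j\sum_iu_{j,i}\,g_{j,i}$.

By induction, each list takes finitely many values, and each $\omega_j$ has a bounded finite-dimensional range. So the nets exist and all these maps are Borel.

The step lengths sum to at most $1/(2m(a))$, and step $j$ has length at most $C\delta_j^{1/2}$. The sequence therefore converges to a point $\omega_\infty(u)\in\bar B(a,1/(2m(a)))$. The *cloud of $a$* is the law of $\omega_\infty(u)$, which is concentrated on a separable set. If $a\in\Omega_m$ and $n$ is large, all parameters used below lie in the ball $\bar B(a,3/(4m(a)))\subset\Omega_{4m}$.

For large $n$, let $j=j(n)$ be the largest index with $\delta_j\ge n^{-1/4}$. Then
$$n^{-1/4}\le\delta_j<n^{-1/96},\qquad\sum_{i\le j+1}D_i\le(\log n)^{2K+1},\qquad\|\omega_\infty-\omega_{j+1}\|\le Cn^{-3}.\tag{6}$$
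The last bound uses $\delta_{j+2}<n^{-6}$. Because step 1 looks back two levels, the lists at levels $j$ and $j+1$ do not depend on $u_j$. Hence $\omega_{j+1}$ is an affine function of $u_j$.

If every coordinate in the first $j+1$ blocks is at most $n^{-3}$ in absolute value, then $\|\omega_\infty-a\|\le n^{-2}$. Each coordinate satisfies this with probability at least $n^{-4}$. By (6) and the choice of $B$, for large $n$,
$$\mathbb P\big(\|\omega_\infty(u)-a\|\le n^{-2}\big)\ge\exp\{-4(\log n)^{2K+2}\}\ge e^{-L/8}.\tag{7}$$

### A.5 THE POSTERIOR ALONG A LINE

Fix $m$ and $\mathbf n\in\mathscr N_m(n)$, and let $j=j(n)$. Let $\bar\theta,\bar V$ be the statistics of Lemma A.2 for index $4m$. The following definitions apply to every center $a\in\Omega$.

For each of the finitely many values of $\bar\omega_j$, choose $\lambda\in[-1,1]^{D_j}$ so that $g=\sum_i\lambda_ig_{j,i}$ minimizes $\Gamma_{\bar\omega_j}(g)$. Put $v=V(\bar\omega_j,\xi)$. Let $u^t$ be obtained from $u$ by replacing $u_j$ with
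$$u_j+\frac{t\lambda}{v\sigma\delta_j\sqrt n}.$$
Call $t$ *admissible* if this block stays in $(-1,1)^{D_j}$. For admissible $t$,
$$\omega_{j+1}(u^t)=\omega_{j+1}(u)+\frac{tg}{v\sqrt n},\qquad\omega_\infty(u^t)=\omega_\infty(u)+\frac{tg}{v\sqrt n}+O(n^{-3}).\tag{8}$$
Define
$$z(u)=\sqrt n\big(\theta(\omega_\infty(u))-\bar\theta\big),\qquad Q(u)=p(D_{\mathbf n}\mid\omega_\infty(u))\prod_i\rho(u_{j,i}).$$

**Definition A.3.** The triple $(a,u,D_{\mathbf n})$ is *$m$-regular* if $\lambda\ne0$, $\bar V>0$, and the following hold.

- (R1) $|z(u)|\le L$.
- (R2) Almost every $t\in[-3L,3L]$ is admissible and satisfies
$$|z(u^t)-z(u)-t|\le\frac1L,\qquad\left|\log\frac{Q(u^t)}{Q(u)}+\frac{(z(u)+t)^2-z(u)^2}{2\bar V}\right|\le\frac1L.$$
- (R3) $|z(u^t)|>L$ for almost every admissible $t$ with $|t|>3L$.

For each $a$, this is a measurable event by Fubini's theorem.

**Lemma A.4.** *Assume (a). Let $a\in\Omega_m$ and $\mathbf n\in\mathscr N_m(n)$, with $n$ large. Draw $u$, and then draw $D_{\mathbf n}$ from $\omega_\infty(u)$. The triple is $m$-regular with probability at least $1-3e^{-L}$.*

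*Proof.* We first check that $g$ is adapted. By (6), $\log r_j\asymp\log n$ and $\|g\|\le D_jr_j\le n^{1/100}$. Once $j\ge m$, Lemma A.1 shows that $\Gamma_{\bar\omega_j}(g)$ is negligible.

Let $\omega'$ be $\omega_{j+1}(u^t)$ or $\omega_\infty(u^t)$, for any admissible $t$. Then
$$\|\omega'-\bar\omega_j\|\le C\delta_{j-1}^{1/2}=C\delta_j^{1/48}.$$
The quantity $(D_jr_j)^2\delta_j^{1/48}=D_j^2\delta_j^{1/48-1/50}$ is polynomially small in $n$. So (1) shows that $\Gamma_{\omega'}(g)$ and $V(\omega',\xi)-v$ are negligible. Thus $g$ is adapted at every such $\omega'$, and $\dot\theta_{\omega'}[g]/v=1+O(L^{-50})$. In particular, $\lambda\ne0$.

Integrating along the segment in (8) now gives, for every admissible $t$,
$$z(u^t)-z(u)=t\big(1+O(L^{-50})\big)+O(n^{-2}).\tag{9}$$

Except with probability $e^{-n^c}$, all coordinates of $u_j$ have absolute value at most $1-n^{-1/20}$. For $|t|\le3L$, each coordinate moves by at most $CLn^{-1/4}$. Such $t$ are therefore admissible, and $|(\log\rho)'|\le Cn^{1/10}$ along the way. Hence $\sum_i\log\rho(u_{j,i})$ changes by $O(n^{-1/10})$.

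Condition on such a $u$, and apply Lemma A.2 at $\omega=\omega_\infty(u)$. With probability at least $1-2e^{-L}$, (4) and (5) hold. They give
$$\mathbb G_{\mathbf n}\dot\ell_\omega[g]=-z(u)+O(L^{-4}),\qquad\bar V=v+O(L^{-4}),$$
as well as (R1). Then (9) gives (R3) and the first bound of (R2).

By (8), (4) and Taylor's theorem, for $|t|\le3L$,
$$\log\frac{p(D_{\mathbf n}\mid\omega_\infty(u^t))}{p(D_{\mathbf n}\mid\omega)}=\frac tv\,\mathbb G_{\mathbf n}\dot\ell_\omega[g]-\frac{t^2}{2v^2}\|\dot\ell_\omega[g]\|^2_{\omega,\xi}+O(n^{-1/5}).$$
Here the cubic term is $O(L^3n^{-1/2+1/20+3/100})$, and the fluctuation of the quadratic term is $O(L^2n^{-1/4})$. The right side equals $-tz(u)/\bar V-t^2/(2\bar V)+O(L^{-2})$. This proves the second bound of (R2). ∎

**Lemma A.5.** *Let $\Pi$ be any countable mixture of clouds. Given $D_{\mathbf n}$, let $w$ be the posterior probability that $(a,u,D_{\mathbf n})$ is not $m$-regular. If $\bar V\in[1/C_0,C_0]$, then*
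$$\sup_s\Big|\Pi\big(\sqrt n(\theta-\bar\theta)\le s\mid D_{\mathbf n}\big)-\Phi\big(s/\sqrt{\bar V}\big)\Big|\le w+C/L,$$
*where $C$ depends only on $C_0$.*

*Proof.* Condition on $a$, on all blocks other than $u_j$, and on the component of $u_j$ orthogonal to $\lambda$. Recall that $\lambda$ depends only on earlier blocks. If $\lambda\neq0$, what remains is a line segment, on which the posterior density is proportional to $Q$. It suffices to prove the bound conditionally and then average.

If $\lambda=0$, or if the segment has no regular point, the conditional value of $w$ is $1$ and there is nothing to prove. Otherwise, take a regular point $u$ and parametrize the segment by $t\mapsto u^t$. By (R3), almost every point with $|t|>3L$ violates (R1). These points therefore carry at most the conditional value of $w$.

Conditionally on $|t|\le3L$, (R2) shows that the density of $z(u)+t$ is within a factor $e^{2/L}$ of a truncated $\mathcal N(0,\bar V)$ density. By (R1), the truncation interval contains $[-2L,2L]$. Finally, $z(u^t)$ differs from $z(u)+t$ by at most $1/L$. Each of these three approximations changes a distribution function by $O(1/L)$. ∎

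### A.6 CHOOSING THE MIXTURE WEIGHTS

We use the following form of Ekeland's (1974) principle. If $G$ is a real-valued, upper semicontinuous function that is bounded above on a nonempty complete metric space, then some point $\mu$ satisfies $G(\mu')\le G(\mu)+\mathrm{dist}(\mu,\mu')$ for all $\mu'$.

**Lemma A.6.** *Let $a$ range over an arbitrary nonempty set, and let $s$ range over countably many sample spaces. Suppose that $p_{a,s}$ are positive probability densities, that $0\le q_{a,s}\le p_{a,s}$, and that constants $c_s>0$ satisfy*
$$S(a):=1+\sum_sc_s\int q_{a,s}<\infty\quad\text{for every }a.$$
*Then there is a countably supported probability vector $\mu$ such that, with $w_s=\sum_a\mu_aq_{a,s}/\sum_a\mu_ap_{a,s}$,*
$$\sum_sc_s\int p_{a,s}\,w_s^2\le4S(a)\quad\text{for every }a.$$

*Proof.* Fix $a_0$. The nonnegative vectors $\mu$ with $\mu_{a_0}\ge1$ and $\|\mu\|_S:=\sum_a\mu_aS(a)<\infty$ form a closed subset of a weighted $\ell^1$ space. On this set define
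$$q_s=\sum_a\mu_aq_{a,s},\qquad h_s=\sum_a\mu_a(p_{a,s}-q_{a,s}),\qquad\mathcal R(\mu)=\sum_sc_s\int\frac{q_sh_s}{q_s+h_s}.$$
The function $qh/(q+h)$ is at most $q$, and it is nondecreasing and $1$-Lipschitz in each argument. Thus $\mathcal R(\mu)\le\|\mu\|_S$, and each summand is continuous in $\mu$. The summands are dominated by the sequence $(c_s\int q_s)_s$, which depends continuously on $\mu$ as an element of $\ell^1$. So $\mathcal R$ is continuous.

Apply Ekeland's principle to $G(\mu)=\mathcal R(\mu)-2\|\mu\|_S$. At the resulting point, adding $t>0$ to any coordinate $\mu_a$ increases $\mathcal R$ by at most $3tS(a)$. Divide by $t$ and let $t\downarrow0$. The difference quotients of the integrands are nonnegative, and the derivative of $qh/(q+h)$ in $h$ is $(q/(q+h))^2$. Fatou's lemma gives
$$\sum_sc_s\int(p_{a,s}-q_{a,s})\,w_s^2\le3S(a).$$
Add $\sum_sc_s\int q_{a,s}w_s^2\le S(a)$. Finally, normalize $\mu$, which leaves every $w_s$ unchanged. ∎

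### A.7 PROOF OF THEOREM 4.3

**(b) implies (a).** Let $\hat\theta_{\mathbf n}$ be the posterior median. If $\mathcal I_{\mathbf n}\le1/4$, then $|\sqrt n(\hat\theta_{\mathbf n}-\theta^\star)-\Delta_{\mathbf n}|\le C\mathcal I_{\mathbf n}$. The expectation in (a) is therefore at most $C\,\mathbb E\mathcal I_{\mathbf n}$.

**(a) implies (b).** *Step 1: the prior.* Choose strictly increasing thresholds $n_0(m)$ such that Lemma A.4 for index $m$, and Lemma A.2 for index $4m$, hold for $n\ge n_0(m)$. For $n\ge n_0(1)$, let $m_n=\max\{m:n_0(m)\le n\}$. Then $m_n\to\infty$.

Apply Lemma A.6 with $a$ ranging over $\Omega$, and with $s$ ranging over all $\mathbf n\in\mathscr N_{m_n}(n)$, $n\ge n_0(1)$. Take $c_{\mathbf n}=e^{L_n/2}$ and
$$p_{a,\mathbf n}=\mathbb E_u\,p(D_{\mathbf n}\mid\omega_\infty(u)),\qquad q_{a,\mathbf n}=\mathbb E_u\big[p(D_{\mathbf n}\mid\omega_\infty(u))\,\mathbf 1\{\text{not }m_n\text{-regular}\}\big].$$
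If $a\in\Omega_m$ and $n\ge n_0(m)$, then $a\in\Omega_{m_n}$ and Lemma A.4 applies. Hence
$$\sup_{a\in\Omega_m}S(a)\le1+\sum_{n<n_0(m)}(n+1)^Ke^{L_n/2}+3\sum_{n\ge n_0(m)}(n+1)^Ke^{-L_n/2}=:S_m<\infty.$$
Let $\Pi$ be the mixture of clouds with the resulting weights $\mu$. Then $w_{\mathbf n}$ is exactly the posterior probability in Lemma A.5, for index $m_n$.

*Step 2: from a cloud to its center.* Fix $m$, $\omega^\star\in\Omega_m$ and $\mathbf n\in\mathscr N_m(n)$, with $n$ large. Let $E$ be the event that $F_{4m}\le n^{1/20}$ at every observation. On $E$, the log-likelihood varies by at most $1$ within distance $n^{-2}$ of $\omega^\star$. By (7), on $E$,
$$p_{\omega^\star,\mathbf n}\ge e^{-1-L/8}\,p(D_{\mathbf n}\mid\omega^\star).$$
Lemma A.6 with $a=\omega^\star$ therefore gives
$$\mathbb E_{\omega^\star}[w_{\mathbf n}^2\mathbf 1_E]\le4eS_me^{-3L/8}.$$
Since $\mathbb P(E^c)\le e^{-n^c}$, we get $\mathbb P_{\omega^\star}(w_{\mathbf n}>1/L)\le e^{-L/4}$ for large $n$.

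*Step 3: normality.* Apply Lemma A.1 at $\omega^\star$, with $m'=m$ and $r=n^{1/200}$. For each $\mathbf n\in\mathscr N_m(n)$, it gives a direction $g_{\mathbf n}=\sum_i\lambda_ig_i$ that is adapted to $(\omega^\star,\mathbf n)$. Lemma A.2 for index $4m_n$ applies to this direction.

There are at most $(n+1)^K$ count vectors. So, with probability $1-O(1/L)$, both (5) and $w_{\mathbf n}\le1/L$ hold for all of them. On this event, Lemma A.5 and (5) give
$$\mathcal I_{\mathbf n}\le\frac CL+C\,\big|\mathbb G_{\mathbf n}(\varphi_{\omega^\star,\xi}-\dot\ell_{\omega^\star}[g_{\mathbf n}])\big|\qquad\text{for all }\mathbf n\in\mathscr N_m(n).$$

*Step 4: the center of the normal law.* Write
$$\varphi_{\omega^\star,\xi}-\dot\ell_{\omega^\star}[g_{\mathbf n}]=\sum_i\lambda_i\big(\varphi_{\omega^\star,\xi_i}-\dot\ell_{\omega^\star}[g_i]\big)+\Big(\varphi_{\omega^\star,\xi}-\sum_i\lambda_i\varphi_{\omega^\star,\xi_i}\Big).$$
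The $D(r)$ functions in the first sum do not depend on the allocation, so (3) applies to each. For the second part, bound the maximum over $\mathbf n$ by the sum over $\mathbf n$. We obtain
$$\mathbb E\max_{\mathbf n\in\mathscr N_m(n)}\big|\mathbb G_{\mathbf n}(\varphi_{\omega^\star,\xi}-\dot\ell_{\omega^\star}[g_{\mathbf n}])\big|\le CD(r)\Big(\epsilon_m(r)+\frac1r+(n+1)^Ke^{-\log^2r/(mK)}\Big),$$
which is negligible. Since $\mathcal I_{\mathbf n}\le1$ always, $\mathbb E\max_{\mathbf n}\mathcal I_{\mathbf n}=O(1/L)$ uniformly on $\Omega_m$. This is (b). ∎

### A.8 PROOFS OF COROLLARIES 4.4 AND 4.5

*Proof of Corollary 4.4.* The convergence $\mathcal I_n\to0$ is immediate from (b). Fix a strictly positive allocation $\xi^\circ$, and suppress $\omega^\star$ from the notation. By (2), for $\xi$ near $\xi^\circ$,
$$\varphi_\xi-\varphi_{\xi^\circ}=\sum_{i\ge1}\Big(-T_{\xi^\circ}^{-1}\sum_x(\xi_x-\xi_x^\circ)T_x\Big)^i\varphi_{\xi^\circ}.$$
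If $\|\xi-\xi^\circ\|_\infty\le\eta$, the $i$th term is a combination of $K^i$ fixed functions of norm at most $C^{i+1}$, with coefficients at most $\eta^i$ in absolute value. For small $\eta$, (3) gives
$$\mathbb E\max_{\mathbf n:\ \|\xi-\xi^\circ\|_\infty\le\eta}|\mathbb G_{\mathbf n}(\varphi_\xi-\varphi_{\xi^\circ})|\le C\eta,\tag{10}$$
where the maximum is over count vectors of size $n$. Covering $\Xi_m$ by finitely many such neighborhoods and using (3) again proves $\Delta_n=O_P(1)$.

If $\xi_n\to\xi^\circ$ in probability, (10) gives $\Delta_n=\mathbb G_{\mathbf n}\varphi_{\xi^\circ}+o_P(1)$ at the realized counts. Donsker's theorem for the $K$ independent outcome sequences gives the normal limit. The posterior $\tau$-quantile equals
$$\theta^\star+n^{-1/2}\big(\Delta_n+\sqrt{V(\omega^\star,\xi^\circ)}\,\Phi^{-1}(\tau)+o_P(1)\big),$$
which proves the coverage statement. ∎

*Proof of Corollary 4.5.* Choose an integer $M>K$ with $(1-K/M)^{-1}\le1+\varepsilon$. Let $\mathbf k$ range over vectors of positive integers with sum $M$. For every allocation $\xi$, some $\mathbf k/M$ is at least $(1-K/M)\xi$ in each coordinate. The definition of $V$ then gives
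$$V_\varepsilon:=\min_{\mathbf k}V(\omega^\star,\mathbf k/M)\le(1+\varepsilon)V^\star.$$

Let $n$ be large and $q=\lfloor\sqrt n\rfloor$. First use every action $Mq$ times. Select the $\mathbf k$ for which the posterior of $\theta$ given $D_{q\mathbf k}$ has the shortest interquartile range. Then complete the counts to a fixed rounding of $n\mathbf k/M$.

By (b), the selected $\mathbf k$ attains $V_\varepsilon$ with probability tending to one, and $\mathcal I_n\to0$. The first stage contributes $o_P(1)$ to $\Delta_n$, and the remaining outcomes are independent of the selection. The central limit theorem for each of the finitely many $\mathbf k$, with (2) accounting for the rounding, gives $\Delta_n\Rightarrow\mathcal N(0,V_\varepsilon)$. ∎

## B DETAILS OF THE ILLUSTRATIVE EXAMPLE

We prove Corollary 5.1 by verifying the two assumptions and statement (a).

### B.1 THE ASSUMPTIONS

On bounded subsets of $\Omega$, the functions $f$, $b$, $1-b$, $\pi_x$ and $1-\pi_x$ are bounded above and away from zero. Assumption 4.1 holds with constant $F_m$.

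For a direction $g=(g_f,g_b,g_1,\dots,g_K)$,
$$\dot\ell_\omega[g]=g_f(Z)-\int g_ff+R(Y-b(Z))\,g_b(Z)+(R-\pi_x(Z))\,g_x(Z),$$
$$\dot\theta_\omega[g]=\int(b-\theta)g_ff+\int b(1-b)g_bf.$$
Put $\pi_\xi=\sum_x\xi_x\pi_x$ and, in this appendix, $a=1/\pi_\xi$. The three components of the score are orthogonal, and taking inner products shows that
$$\varphi_{\omega,\xi}=b(Z)-\theta+R\,a(Z)(Y-b(Z)).$$
Its variance is bounded away from $0$ and $\infty$ on $\Omega_m\times\Xi_m$.

This function is the formal score in the direction $(b,a,0,\dots,0)$. The functions $b$ and $a$ are bounded in $C^\beta$ and $C^\alpha$, respectively. After extension, mollifying them at bandwidth $\tau$ gives uniform error $O(\tau^c)$ and norm $O(\tau^{-C})$ in $C^\gamma\times C^\beta$. Hence $\epsilon_m(r)=O(r^{-c})$, and Assumption 4.2 holds.

### B.2 AN EFFICIENT ESTIMATOR

We use a sample-split version of the higher-order estimator of Robins et al. (2017). We include the argument because we need a quantitative remainder and several protocols. Fix $m$, and put $h=\pi_\xi f$, so that $f=ah$.

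**Pilot estimates.** Set aside $\lfloor\sqrt n\,\xi_x\rfloor$ observations from each protocol. Use histograms whose number of cells is a small power of $n$. By Hölder continuity and Hoeffding's inequality, these estimate $f$, $h$ and $hb$ with uniform error $O(n^{-c})$, with probability $1-O(1/n)$.

Take ratios to estimate $a$ and $b$. Then round these to finite $1/n$-nets, in supremum norm, of Hölder balls known to contain $a$ and $b$. This yields $\hat a$, $\hat b$ and $\hat h$ with uniform errors at most $n^{-c_0}$, for some $c_0\in(0,1/4)$, and with $\hat a,\hat b$ bounded in $C^\alpha,C^\beta$. Condition on the pilot sample and on this event.

The remaining sample, and each fold used below, can be given allocation $\xi+O(1/n)$. This rounding changes the expectation of the estimator by $O(1/n)$, so we compute means at allocation $\xi$.

**First-order term.** Let $\hat\theta_1$ be the average of $\hat b(Z)+R\hat a(Z)(Y-\hat b(Z))$ over the remaining sample. Its mean is $\theta-\mathcal B$, where
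$$\mathcal B=\int(a-\hat a)(b-\hat b)\,h.$$
Its summand is uniformly within $Cn^{-c_0}$ of $\theta+\varphi_{\omega,\xi}$. Hence, in mean square,
$$\sqrt n(\hat\theta_1+\mathcal B-\theta)=\Delta_{\mathbf n}+O(n^{-c_0}).$$
It remains to estimate $\mathcal B$ with error $O(n^{-1/2-c})$.

**Approximating the bias.** Choose $c_1\in(0,1)$ with $(1-c_1)(\alpha+\beta)/d>1/2$. Divide $[0,1]^d$ into $k\asymp n^{1-c_1}$ equal cubes. Let $e$ be the vector of an $L^2(\hat h)$-orthonormal basis of the piecewise polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil$, each element being supported in one cube. The entries of $e$ are $O(\sqrt k)$. Define
$$U=\mathbb E[e(Z)(1-R\hat a(Z))]=\int e\,(a-\hat a)h,\qquad W=\mathbb E[e(Z)R(Y-\hat b(Z))]=\int e\,(b-\hat b)h,$$
$$\Lambda=\mathrm{Id}-\mathbb E[R\,e(Z)e(Z)^\top]=\int ee^\top(\hat h-h).$$
The number $U^\top(\mathrm{Id}-\Lambda)^{-1}W$ is the $L^2(h)$ inner product of the projections of $a-\hat a$ and $b-\hat b$ onto the span of $e$. It differs from $\mathcal B$ by the inner product of the two residuals, which is $O(k^{-(\alpha+\beta)/d})$.

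The operator norm of $\Lambda$ is $O(n^{-c_0})$. So, for a sufficiently large fixed $M$,
$$\mathcal B=\sum_{i=0}^MU^\top\Lambda^iW+O(n^{-1/2-c}).$$

**Estimating the bias.** Split the remaining sample into $M+2$ folds. Form sample-average versions $\hat U,\hat W,\hat\Lambda_1,\dots,\hat\Lambda_M$ from different folds. Then $\hat U^\top\hat\Lambda_1\cdots\hat\Lambda_i\hat W$ is unbiased for $U^\top\Lambda^iW$.

To bound its variance, regard $\sqrt k\,\hat U$, $\sqrt k\,\hat W$ and each $\hat\Lambda_l$ as a vector of entries. These vectors are independent. Their entries have means $O(n^{-c_0})$. Because different cubes have disjoint supports, their covariance matrices are at most $(Ck/n)\,\mathrm{Id}$.

The matrices are block diagonal, with blocks of bounded size. So the estimator is $1/k$ times a sum of $O(k)$ products of $i+2$ such entries. Expand each factor into its mean and its centered part. A term with $r\ge1$ centered factors is a multilinear form with $O(k)$ coefficients, each of size $O(k^{-1}n^{-c_0(i+2-r)})$. Its second moment is at most
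$$\frac Cn\Big(\frac kn\Big)^{r-1}n^{-2c_0(i+2-r)}.$$
Either $r\ge2$ or $i+2-r\ge1$, so this is $O(n^{-1-c})$.

Consequently, the estimator
$$\hat\theta=\hat\theta_1+\sum_{i=0}^M\hat U^\top\hat\Lambda_1\cdots\hat\Lambda_i\hat W,$$
defined arbitrarily when the pilot construction fails, satisfies
$$\mathbb E\min\{1,|\sqrt n(\hat\theta-\theta)-\Delta_{\mathbf n}|\}=O(n^{-c})$$
uniformly over $\Omega_m$ and $\mathscr N_m(n)$. This is statement (a), and Theorem 4.3 completes the proof. ∎
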